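# On the optimal modulus of continuity for the minimizers of a class of non-convex vectorial problems of the Calculus of Variations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal modulus of continuity of the local minimizers of
$$\int_\Omega\sum_{i=1}^m|\nabla u^i|^p+G(x,u,\nabla u)\,dx,$$
where $G$ is Hölder continuous in $u$ and $\beta$-Hölder continuous in $\nabla u$, in the sense considered by Granucci. Put $\gamma=\frac{p-\beta}{2-\beta}$. For bounded coefficients the optimal modulus is $r(\log\frac1r)^{1/\gamma}$. When $p\ge2$ it is attained, already in the plane, by an autonomous convex integrand with $m=11$. If in addition $G$ is Hölder continuous in $x$ and couples the components only through $u$, then $\exp\exp(c|\nabla u|^\gamma)$ is locally integrable and the optimal modulus is $r(\log\log\frac1r)^{1/\gamma}$. This is attained by a scalar strictly convex problem with smooth $G$. For unbounded coefficients and $p<n$ we find the exact range in which minimizers are Hölder continuous.

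## 1. Introduction

This paper concerns the functional
$$J(u,\Omega)=\int_\Omega\sum_{i=1}^m|\nabla u^i|^p+G(x,u,\nabla u)\,dx,\tag{1.1}$$
with $\Omega\subset\mathbb R^n$ open, $n\ge2$, $m\geq1$ and $p>1$. A *minimizer* is a map $u\in W^{1,p}_{loc}(\Omega,\mathbb R^m)$ such that $J(u,\Omega')\le J(u+\varphi,\Omega')$ whenever $\Omega'\Subset\Omega$ and $\varphi\in W^{1,p}_0(\Omega',\mathbb R^m)$. We fix exponents
$$0<\alpha,\beta\le1,\qquad 0\le q_1\le p,\qquad 0\le q_2\le p-\beta,\qquad \gamma=\frac{p-\beta}{2-\beta},$$
and consider two hypotheses.

**H.1** $G$ is a Carathéodory function, $G(\cdot,0,0)\in L^1_{loc}$, and
$$|G(x,s_1,\xi_1)-G(x,s_2,\xi_2)|\le a(x)|s_1-s_2|^\alpha(1+|\xi_1|+|\xi_2|)^{q_1}+b(x)(1+|s_1|+|s_2|)^{q_2}|\xi_1-\xi_2|^\beta,$$
where $a\in L^{\sigma_1}_{loc}$ and $b\in L^{\sigma_2}_{loc}$ are nonnegative and $1\le\sigma_1,\sigma_2\le\infty$.

**H.2** $G(x,s,\xi)=\sum_{i=1}^mG_i(x,s,\xi^i)$, and for some constant $L$
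$$\begin{aligned}|G_i(x_1,s_1,z_1)-G_i(x_2,s_2,z_2)|\le{}&L(|x_1-x_2|+|s_1-s_2|)^\alpha(1+|z_1|+|z_2|)^{q_1}\\&+L(1+|s_1|+|s_2|)^{q_2}|z_1-z_2|^\beta .\end{aligned}$$

Neither hypothesis involves convexity. H.2 implies H.1 with constant $a$ and $b$, and for $m=1$ it only adds Hölder continuity in $x$.

Granucci [9] proved that minimizers are locally Hölder continuous under H.1 when $p<n$, the upper bounds on $\alpha,\beta,q_2$ are strict, $\alpha+q_1<p$, and
$$\frac{q_1}p+\frac\alpha{p^*}+\frac1{\sigma_1}<\frac pn,\qquad\frac\beta p+\frac{q_2}{p^*}+\frac1{\sigma_2}<\frac pn,\qquad p^*=\frac{np}{n-p}.\tag{1.2}$$
We show exactly how far this theorem can be improved. Our main results are the next two theorems.

**Theorem 1.** *Let $u$ be a minimizer of (1.1) and let $\Sigma\subset\Omega$ be compact. The following hold for distinct $x,y\in\Sigma$ with $|x-y|$ small, with constants $c,C>0$ that depend also on $u$ and $\Sigma$.*

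*(i) If H.1 holds with $a,b\in L^\infty_{loc}$, then*
$$|u(x)-u(y)|\le C|x-y|\Big(\log\frac1{|x-y|}\Big)^{1/\gamma}.$$

*(ii) If H.2 holds, then*
$$\int_\Sigma\exp\exp\big(c|\nabla u|^\gamma\big)\,dx<\infty,\qquad|u(x)-u(y)|\le C|x-y|\Big(\log\log\frac1{|x-y|}\Big)^{1/\gamma}.$$

**Theorem 2.** *Let $n\ge2$, $p>1$, $0<\beta\le1$ and $\varrho(x)=(x_1^2+x_2^2)^{1/2}$. In each case below there are a ball $\Omega$ centred at $0$, a density $G$ and a minimizer $u$ of (1.1) with these properties. The density satisfies H.1 with $a=0$, $b$ constant and $q_2=0$. The whole integrand is convex in $\xi$. For small positive $\varrho$ and $t$,*
$$c\,\omega(\varrho)\le|\nabla u(x)|\le C\omega(\varrho),\qquad|u(te_1)-u(0)|\ge c\,t\,\omega(t).$$

*(a) $m=1$ and $\omega(t)=(\log\log\frac1t)^{1/\gamma}$. Here $G=G(x,\xi)$ is $C^\infty$ with $D_xG$ bounded, so H.2 holds, and the integrand has positive definite Hessian in $\xi$ for $\xi\ne0$.*

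*(b) $m=1$, $G=G(x,\xi)$ and $\omega(t)=(\log\frac1t)^{1/\gamma}$.*

*(c) $m=11$, $G=G(\xi)$ is bounded, and $\omega(t)=(\log\frac1t)^{1/\gamma}$ if $p\ge2$, while $\omega(t)=(\log\frac1t)^{2/p}$ if $p<2$.*

Thus both moduli in Theorem 1 are optimal for all $n,p,\beta$. The double exponential is optimal too, since in (a) the function $\exp\exp(C|\nabla u|^\gamma)$ is not locally integrable for large $C$. If $p<n$ and $\beta<\min\{1,p^2/n\}$, the examples satisfy all the assumptions of [9].

The proof of Theorem 1 starts from the following result, which also settles the case of unbounded coefficients.

**Theorem 3.** *Let $1<p<n$ and*
$$\delta_0=\min\Big\{\frac{p-n/\sigma_1}{p-\alpha},\ 1-\frac n{\sigma_2(p-\beta)}\Big\}.$$
*(i) Under H.1, minimizers belong to $C^{0,\delta}_{loc}$ for every $\delta\in(0,1)$ with $\delta\le\delta_0$.*

*(ii) If $\delta_0<1$, there is a density satisfying H.1, with $m=1$, that has a minimizer belonging to no $C^{0,\delta}_{loc}$ with $\delta>\max\{\delta_0,0\}$.*

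So the exact replacement for (1.2) is $\sigma_1>\frac np$ and $\sigma_2>\frac n{p-\beta}$.

Let us compare these results with earlier ones. Functionals with this split principal part were studied by Cupini, Focardi, Leonetti and Mascolo [2], for rank-one convex or polyconvex couplings. They are close to the asymptotically regular problems of Chipot and Evans [1], where closeness to the model in $C^2$ at infinity gives Lipschitz minimizers. In the scalar case Lipschitz continuity also follows from uniform convexity at infinity, together with regularity in $x$ [8].

Closeness in $C^0$ or $C^1$ gives less. Dolzmann, Kristensen and Zhang [6], for squared distance functions, and Strong [12], for autonomous perturbations of $|\xi|^p$, obtain BMO estimates for the gradient. They also give non-convex vectorial examples with $p=2$ and unbounded gradient. Theorems 1(i) and 3(i) rest on the same comparison with $p$-harmonic functions as [12], and what is new in them is the sharp exponents. Strong [13] also gives a convex example, a squared distance function with $n=3$ and $m=9$. He announces a planar one, and suggests $\log\log$ growth of the gradient in the plane. Theorem 2(c) has a bounded perturbation, covers every $p$, and gives a power of the full logarithm in the plane.

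We know of no earlier counterpart of Theorem 1(ii), which gains a second exponential over BMO, or of the matching example 2(a). We do not decide whether minimizers are Lipschitz when $m=1$ and $G=G(\xi)$, nor whether autonomous integrands attain the exponent $1/\gamma$ when $p<2$.

Several ideas in the proofs are borrowed. Comparing a scalar minimizer with its translates goes back to Haar and Radó. De Giorgi iterations for the gradient based on finite differences are used, under ellipticity assumptions, by Mingione [11] and by De Filippis and Mingione [4]. Our examples resemble the staircase laminates of Faraco [7]. In (c) we obtain a convex integrand from a quadratic null Lagrangian, following Šverák and Yan [14].

## 2. Preliminary results

We write $\langle f\rangle_r$ for the mean of $f$ over a ball $B_r$, and $A\asymp B$ for $cA\le B\le CA$. With $V(z)=|z|^{(p-2)/2}z$, it is standard (see [12, Lemma 2.3]) that
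$$|z+\zeta|^p-|z|^p-p|z|^{p-2}z\cdot\zeta\asymp|V(z+\zeta)-V(z)|^2\asymp(|z|+|\zeta|)^{p-2}|\zeta|^2.\tag{2.1}$$
The exponent $\gamma$ satisfies
$$(1-\gamma)(2-\beta)=2-p,\qquad\beta(1-\gamma)=p-2\gamma.\tag{2.2}$$

### 2.1. Lemmata

The function $\Theta_z(t)=(|z|+t)^{p-2}t^{2-\beta}$ satisfies
$$\Theta_z(Kt)\ge K^{\min\{p,2\}-\beta}\,\Theta_z(t)\qquad(K\ge1).\tag{2.3}$$

**Lemma 1.** *For every $\varepsilon>0$ and $z,\zeta\in\mathbb R^n$,*
$$|\zeta|^\beta\le\varepsilon|V(z+\zeta)-V(z)|^2+C_\varepsilon(1+|z|)^{p-2\gamma}.$$

*Proof.* Let $E=(1+|z|)^{1-\gamma}$. Then $|z|+E\asymp1+|z|$, so $\Theta_z(E)\asymp1$ by (2.2). If $|\zeta|\ge KE$ with $K=K(\varepsilon)$ large, the first term on the right suffices, by (2.1) and (2.3). Otherwise the second one does. ∎

**Lemma 2.** *Let $f(z)=|z|^p+G(z)$ with $|G(z_1)-G(z_2)|\le b|z_1-z_2|^\beta$, and let $g$ be the convex envelope of $f$. There are $c,C_1>0$, depending on $p,\beta,b$, such that if $M=|z_1|+|z_2|>0$ and $d=|z_1-z_2|\ge C_1M^{1-\gamma}$, then*
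$$g(z_1)+g(z_2)-2g\Big(\frac{z_1+z_2}2\Big)\ge cM^{p-2}d^2.$$

*Proof.* The assumption reads $M^{p-2}d^{2-\beta}\ge C_1^{2-\beta}$. For $l=1,2$ we have $|z_l|+d\asymp M$, so $\Theta_{z_l}(t)\ge cC_1^{2-\beta}$ for $t\ge d$. If $C_1$ is large, (2.1) gives
$$f(z_l+\zeta)\ge f(z_l)-bd^\beta+p|z_l|^{p-2}z_l\cdot\zeta,$$
both for $|\zeta|\le d$ and for $|\zeta|\geq d$. Hence $g(z_l)\ge f(z_l)-bd^\beta$. Since $g\le f$ at the midpoint, the left side of the claim is at least $cM^{p-2}d^2-4bd^\beta$. The last term is absorbed for large $C_1$. ∎

**Lemma 3.** *If $|z|^p+G(z)$ is convex and $|G(z)|\le K(1+|z|)^{p-2\gamma}$, then $|G(z_1)-G(z_2)|\le C|z_1-z_2|^\beta$, with $C=C(K,p,\beta)$.*

*Proof.* Let $E=(1+|z|)^{1-\gamma}$, so that $|G|\le KE^\beta$. At a point of differentiability with $|z|\ge1$, convexity gives
$$DG(z)\cdot\zeta\le G(z+\zeta)-G(z)+C|z|^{p-2}|\zeta|^2\qquad\text{for }|\zeta|=\tfrac12|z|^{1-\gamma}.$$
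Thus $|DG|\le CE^{\beta-1}$. This also holds for $|z|\le1$, by the local Lipschitz bound for convex functions.

Now let $|z_1|\ge|z_2|$ and $d=|z_1-z_2|$. If $d\le(1+|z_1|)/2$, the values of $E$ on the segment are comparable, and $|G(z_1)-G(z_2)|\le C\min\{E^\beta,E^{\beta-1}d\}\le Cd^\beta$. Otherwise use $|G(z)|\le K(1+|z|)^\beta$. ∎

### 2.2. $p$-harmonic functions and relaxation

**Theorem 4** ([5]; see also [12, Proposition 2.2]). *There are $C,\alpha_0>0$ such that every $p$-harmonic function $v\in W^{1,p}(B_r)$ satisfies $\sup_{B_{r/2}}|\nabla v|^p\le C\langle|\nabla v|^p\rangle_r$ and, with $W=V(\nabla v)$ and $0<\theta<1$,*
$$\big\langle|W-\langle W\rangle_{\theta r}|^2\big\rangle_{\theta r}\le C\theta^{2\alpha_0}\big\langle|W-\langle W\rangle_r|^2\big\rangle_r.$$

If $v\in w+W_0^{1,p}(B_r)$ is the $p$-harmonic replacement of $w$, then (2.1) gives
$$\big\langle|V(\nabla w)-V(\nabla v)|^2\big\rangle_r\le C\big\langle|\nabla w|^p-|\nabla v|^p\big\rangle_r.\tag{2.4}$$

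**Theorem 5** ([10], [3, Chapter 9]). *Let $A$ be bounded and open, and let $f:A\times\mathbb R^n\to\mathbb R$ be continuous with $f(x,z)\asymp(1+|z|)^p$. Let $g(x,\cdot)$ be the convex envelope of $f(x,\cdot)$. For every $v\in W^{1,p}(A)$ there are $\psi_l\in W_0^{1,p}(A)$ with $\psi_l\to0$ in $L^p$ and $\int_Af(x,\nabla v+\nabla\psi_l)\to\int_Ag(x,\nabla v)$.*

The case of a general open set follows from that of a ball by Vitali's covering theorem.

## 3. Proof of Theorem 3

**(i)** We use balls with a common centre in a fixed compact set. Let $U(r)=\langle\sum_i|\nabla u^i|^p\rangle_r^{1/p}$. We shall choose $\theta\in(0,\frac12)$, then $R$ small, and then $K\ge1$ such that $U(R)\le KR^{\delta-1}$ and $|\langle u\rangle_R|\le K$. We claim that $U(r)\le Kr^{\delta-1}$ for all $r=\theta^jR$.

Assume this down to the radius $r$, and put $M=Kr^{\delta-1}$. Poincaré's inequality gives $|\langle u\rangle_r|\le K+C(\theta)KR^\delta\le2K$. Let $v$ be the componentwise $p$-harmonic replacement of $u$ in $B_r$. By Sobolev's inequality,
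$$\langle|u-v|^{p^*}\rangle_r^{1/p^*}\le CrM,\qquad\langle(1+|u|+|v|)^{p^*}\rangle_r^{1/p^*}\le CK.$$
We apply H.1 along the path $(v,\nabla v)\to(v,0)\to(u,0)\to(u,\nabla u)$, which eliminates $q_1$:
$$G(x,v,\nabla v)-G(x,u,\nabla u)\le a|u-v|^\alpha+Cb(1+|u|+|v|)^{q_2}(|\nabla u|+|\nabla v|)^\beta.$$
Since $\delta_0>0$, we have $\frac1{\sigma_1}+\frac\alpha{p^*}\le1$ and $\frac1{\sigma_2}+\frac{q_2}{p^*}+\frac\beta p\le1$. Minimality, Hölder's inequality and $q_2\le p-\beta$ give
$$\Big\langle\sum_i|\nabla u^i|^p-|\nabla v^i|^p\Big\rangle_r\le C\Big(\|a\|_{L^{\sigma_1}(B_R)}r^{p-\frac n{\sigma_1}-\delta(p-\alpha)}+\|b\|_{L^{\sigma_2}(B_R)}r^{(1-\delta)(p-\beta)-\frac n{\sigma_2}}\Big)M^p.$$
Both exponents of $r$ are nonnegative, and each is positive if the corresponding $\sigma$ is infinite. So the bracket is $o(1)$ as $R\to0$, uniformly in $K$, $r$ and the centre. By (2.4) and Theorem 4,
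$$U(\theta r)^p\le\big(C_0+\theta^{-n}o(1)\big)M^p.$$
Choosing $\theta$ with $C_0+1\le\theta^{(\delta-1)p}$, and then $R$, proves the claim. Hence, locally uniformly,
$$\langle|\nabla u|^p\rangle_r\le Cr^{(\delta-1)p},\tag{3.1}$$
and $u\in C_{loc}^{0,\delta}$ by Morrey's theorem.

If $a,b\in L^\infty_{loc}$, the argument works with $p$ in place of $p^*$. In that case (3.1) holds for all $p>1$ and $\delta<1$.

**(ii)** Let $\Omega=B_{1/2}(0)$, $r=|x|$, $d=\max\{\delta_0,0\}$ and $u=r^d(\log\frac1r)^{-2/(p-1)}$. This function is not $C^{0,\delta}$ near $0$ for any $\delta>d$. With $S=p|\nabla u|^{p-2}\nabla u$ we have $|\nabla u|\le Cu/r$ and $|\operatorname{div}S|\le Cu^{p-1}r^{-p}$. Since $p<n$, we have $u\in W^{1,p}$, and $\operatorname{div}S$ has no singular part at $0$.

If $\delta_0$ equals the second number in its definition, take $G=-\min\{|\xi|,|\nabla u(x)|\}^p$. Then H.1 holds with $a=0$ and $b=p|\nabla u|^{p-\beta}\in L^{\sigma_2}$. The integrand is nonnegative and vanishes along $u$, so $u$ is a minimizer.

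Otherwise take $G=a(x)|s-u(x)|^\alpha$, with $a=Ku^{p-\alpha}r^{-p}\in L^{\sigma_1}$. Given $\varphi\in W_0^{1,p}$, let $\psi=\max\{-u,\min\{\varphi,u\}\}$. Then
$$|\nabla u+\nabla\varphi|^p-|\nabla u|^p\ge S\cdot\nabla\psi-(p+1)|\nabla u|^p1_{\{|\varphi|\ge u\}}.$$
The integral of the right side is at least $-C\int u^{p-1}r^{-p}|\psi|\ge-C\int u^{p-\alpha}r^{-p}|\varphi|^\alpha$. So $u$ is a minimizer for $K\ge C$. ∎

## 4. Proof of Theorem 1

It suffices to work in a ball $B_{2R_0}=B_{2R_0}(0)\Subset\Omega$ with $R_0\le\frac14$. By (3.1), $|u(x)-u(y)|\le\Lambda|x-y|^{1/2}$ there, for some $\Lambda\ge1$. We denote by $w=u^i$ one component.

### 4.1. Proof of (i)

Let $v$ be the $p$-harmonic replacement of $w$ in a small ball $B_r$. Put $W=V(\nabla w)$, $\nu=2\gamma/p$ and
$$X(r)=\big\langle|W-\langle W\rangle_r|^2\big\rangle_r^{1/2},\qquad Y(r)=1+|\langle W\rangle_r|,\qquad I=\big\langle|W-V(\nabla v)|^2\big\rangle_r.$$
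The maximum principle gives $|v-w|\le Cr^{1/2}$. We replace only the component $w$ by $v$. Then H.1, (2.4) and (3.1) give
$$I\le Cr^{\alpha/4}+C\langle|\nabla w-\nabla v|^\beta\rangle_r.$$
Apply Lemma 1 at $z=V^{-1}(\langle W\rangle_r)$ to $\zeta=\nabla w-z$ and to $\zeta=\nabla v-z$. By (3.1), $1\le Y\le C_\epsilon r^{-\epsilon}$ for every $\epsilon>0$, so $r^{\alpha/4}\le CY^{2-2\nu}$. We obtain $I\le\varepsilon X^2+C_\varepsilon Y^{2-2\nu}$ for every $\varepsilon>0$.

Theorem 4 gives $X(\theta r)\le C\theta^{\alpha_0}X(r)+C\theta^{-n/2}I^{1/2}$. Fixing $\theta$ and then $\varepsilon$, we find
$$X(\theta r)\le\tfrac14X(r)+CY(r)^{1-\nu},\qquad Y(\theta r)\le Y(r)+C_0X(r),$$
with $C_0=\theta^{-n/2}$. Thus $Z=Y+2C_0X$ satisfies
$$Z(\theta r)\le Z(r)-\tfrac12C_0X(r)+CY(r)^{1-\nu}.$$
If $Z(\theta r)>Z(r)$, then $X(r)\le CY(r)$, so $Y(r)\asymp Z(r)$. In all cases, therefore, $Z(\theta r)\le Z(r)+CZ(r)^{1-\nu}$, whence $Z(\theta r)^\nu\le Z(r)^\nu+C$. Iterating, we get $\langle|\nabla w|^p\rangle_r\le C(\log\frac1r)^{p/\gamma}$. Summing Poincaré's inequality over dyadic radii gives (i). ∎

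### 4.2. Proof of (ii)

**Step 1: convexification.** Let $f(x,z)=|z|^p+G_i(x,u(x),z)+C$, with $C$ so large that $f\asymp(1+|z|)^p$. Let $g(x,\cdot)$ be its convex envelope. By H.2, $f(x,\cdot)\le(1+C|x-y|^{\alpha/2})f(y,\cdot)$, and this inequality passes to $g$. Together with convexity and $p$-growth, it gives
$$|g(x,z+\zeta)-g(y,z)|\le C\big(|x-y|^{\alpha/2}+|\zeta|\big)(1+|z|)^p\qquad(|\zeta|\le1).\tag{4.1}$$

Let $\varphi\in W^{1,p}\cap C_c(B_{2R_0})$, $|\varphi|\le\varepsilon\le1$ and $A=\{\varphi\ne0\}$. We claim that
$$\int_Ag(x,\nabla w)\le\int_Ag(x,\nabla w+\nabla\varphi)+C\varepsilon^\alpha\int_A(1+|\nabla u|+|\nabla\varphi|)^p.\tag{4.2}$$
Take $\psi_l$ from Theorem 5 for $v=w+\varphi$, and let $\varphi_l$ be the sum of $\varphi$ and the truncation of $\psi_l$ at $\pm\varepsilon$. Since $f\ge0$ and $|\{|\psi_l|\ge\varepsilon\}|\to0$,
$$\limsup_l\int_Af(x,\nabla w+\nabla\varphi_l)\le\int_Ag(x,\nabla w+\nabla\varphi).$$
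Adding $\varphi_l$ to the $i$-th component of $u$, we get from minimality and H.2
$$\int_Af(x,\nabla w)\le(1+C\varepsilon^\alpha)\int_Af(x,\nabla w+\nabla\varphi_l)+C\varepsilon^\alpha\int_A(1+|\nabla u|)^p.$$
Since $g\le f$, (4.2) follows.

Now put
$$\mu(k,R)=\sum_{i=1}^m\int_{B_R}(|\nabla u^i|-k)_+^p\,dx.$$
Let $C_1$ be the constant of Lemma 2, which is uniform in $x$ and $i$. Steps 2–4 show that there is $N$ such that
$$\mu\big((1+3\tau)k,\rho\big)\le\frac{C\tau^{-N}}{R-\rho}\,\mu(k,R)^{1+\epsilon},\qquad\epsilon=\frac\alpha{8n},\tag{4.3}$$
whenever $0<\rho<R\le R_0$, $k\ge1$ and $33C_1k^{-\gamma}\le\tau\le1$.

Write $\mu=\mu(k,R)$, which we may assume positive, and $k_l=(1+l\tau)k$. Let $d=(R-\rho)/2$ and $t_0=(d/\Lambda)^4$. For a unit vector $e$ and $0<t\le t_0$ set
$$\Delta_t(x)=\frac{w(x+te)-w(x)}t.$$
Jensen's inequality gives $\int_{B_{\rho+d}}(\Delta_t-k)_+^p\le\mu$, so
$$|B_{\rho+d}\cap\{\Delta_t>k_1\}|\le(\tau k)^{-p}\mu.\tag{4.4}$$

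**Step 2: a Caccioppoli inequality.** Put $z_1=\nabla w(x)$, $z_2=\nabla w(x+te)$ and
$$D_t(x)=g(x,z_1)+g(x,z_2)-2g\Big(x,\frac{z_1+z_2}2\Big)\ge0.$$
With $\chi=\min\{1,(|x|-\rho)_+/d\}$, define in $B_{R_0}$
$$\varphi=\tfrac12\big(w(\cdot+te)-w-k_2t-\Lambda t^{1/2}\chi\big)_+.$$
This function vanishes outside $B_{\rho+d}$, and we extend it by zero. We have $\varphi\le t^{1/4}$ and $\Lambda t^{1/2}|\nabla\chi|\le t^{1/4}$. So on $A=\{\varphi>0\}$ both $z_1+\nabla\varphi$ and $z_2-\nabla\varphi$ lie within $t^{1/4}$ of $(z_1+z_2)/2$.

Apply (4.2) to $\varphi$ and to $-\varphi(\cdot-te)$, translate the second inequality back, and add. By (4.1),
$$\int_AD_t\le Ct^{\alpha/4}\int_A\big(1+|\nabla u(x)|+|\nabla u(x+te)|\big)^p\le Ct^{\alpha/4}(k^p|A|+\mu).$$
The set $A$ contains $B_\rho\cap\{\Delta_t>k_2\}$ and is contained in the set in (4.4). Hence
$$\int_{B_\rho\cap\{\Delta_t>k_2\}}D_t\,dx\le Ct^{\alpha/4}\tau^{-p}\mu.\tag{4.5}$$

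**Step 3: large slopes occur only at small scales.** Suppose $\Delta_t(x)>k_2$ at some $x\in B_\rho$. By Hölder continuity, $\Delta_t>k_1$ on the ball of radius $(\tau t/2\Lambda)^2\le d$ about $x$. By (4.4) this forces
$$t<t_*:=C\tau^{-1-\frac p{2n}}\mu^{\frac1{2n}}.\tag{4.6}$$
If $t_*>t_0$, then $\mu(k_3,\rho)\le\mu\le(t_*/t_0)^{\alpha/4}\mu$, which gives (4.3). So assume $t_*\le t_0$. Then $\Delta_{t_*}\le k_2$ in $B_\rho$, for every $e$.

**Step 4: integration along lines.** Let $x\in B_\rho$ satisfy
$$|z_1|>k_3,\qquad e\cdot z_1\ge(1-\tau/8)|z_1|.\tag{4.7}$$
Put $\lambda=\tau|z_1|/16$. Since $k_2\le(1-\tau/4)k_3$, we have $e\cdot z_1>k_2+2\lambda$. For almost every such $x$, the function $t\mapsto\Delta_t(x)$ is locally absolutely continuous, tends to $e\cdot z_1$ as $t\to0$, and satisfies
$$-t\,\partial_t\Delta_t=\Delta_t-e\cdot z_2=:\psi(t).$$
By Step 3 there is an interval $I\subset(0,t_*)$ on which $\Delta_t$ passes from $k_2+\lambda$ to $k_2$ while staying strictly between these values. Thus $\int_I\psi_+\,dt/t\ge\lambda$.

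If $t\in I$ and $\psi(t)>0$, then $|z_1-z_2|\ge e\cdot(z_1-z_2)\ge\lambda+\psi(t)$. Therefore $M=|z_1|+|z_2|$ satisfies $k\le M\le33|z_1-z_2|/\tau$. By the lower bound on $\tau$, Lemma 2 applies, and it gives $D_t(x)\ge c\tau|z_1|^{p-1}\psi(t)$. Consequently
$$\int_0^{t_*}1_{\{\Delta_t(x)>k_2\}}D_t(x)\,\frac{dt}t\ge c\tau^2|\nabla w(x)|^p.$$
For fixed $x$, the directions in (4.7) have spherical measure at least $c\tau^{(n-1)/2}$. Integrating in $x$ and $e$ and using (4.5), we obtain
$$\tau^{\frac{n+3}2}\int_{B_\rho\cap\{|\nabla w|>k_3\}}|\nabla w|^p\le Ct_*^{\alpha/4}\tau^{-p}\mu.$$
Summing over the components proves (4.3).

**Step 5: iteration.** For $j\ge1$ let
$$K_j=Kj^{1/\gamma},\qquad\tau_j=\frac1j\min\Big\{1,\frac1{6\gamma}\Big\},\qquad R_j=\frac{R_0}2\Big(1+\frac1j\Big),\qquad\mu_j=\mu(K_j,R_j).$$
Then $(1+3\tau_j)K_j\le K_{j+1}$. If $K$ is large, $\tau_j\ge33C_1K_j^{-\gamma}$ for all $j$. So (4.3) gives $\mu_{j+1}\le Cj^{N+2}\mu_j^{1+\epsilon}$, with $C$ independent of $K$.

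Let $q=1+\epsilon/2$. Choose $B\ge1$ with $Cj^{N+2}\le\exp(\epsilon Bq^j/2)$ for all $j$, and then $K$ so large that $\mu_1\le\exp(-Bq)$. By induction,
$$\mu_j\le\exp(-Bq^j).$$
The set $B_{R_0/2}\cap\{\max_i|\nabla u^i|>Kj^{1/\gamma}+1\}$ has measure at most $\mu_j$. This gives the integrability statement.

Finally, for small $t$ there is $j\le C\log\log\frac1t$ with $C\mu_j^{1/2n}\le t$. Apply (4.6) with $\tau=1$, $k=K_j$, $R=R_0/2$ and $\rho=R_0/4$. It gives $\Delta_t\le3K_j$ in $B_{R_0/4}$ for every $e$, which is the stated modulus. ∎

## 5. Proof of Theorem 2

If an integrand $F(x,\cdot)$ is convex, and a divergence-free field in $L^{p'}$ belongs almost everywhere to $\partial_\xi F(x,\nabla u)$, then $u$ is a minimizer. This follows by integrating the subgradient inequality. We first construct the function and the field, and then the integrand.

### 5.1. The staircase

Let $\kappa=\gamma$ in (a) and (b), and $\kappa=\max\{\gamma,p/2\}$ in (c). Note that $\gamma\ge p/2$ exactly when $p\ge2$. Fix $T\ge1$ with $(p-1)T^p\ge3$, and put
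$$t_k=Tk^{1/\kappa},\qquad h(t)=t^p+e^{-t}.$$
Let $\ell_k$ be the affine function that agrees with $h$ at $t_k$ and $t_{k+1}$, let $s_k$ be its slope, and let $\ell=\max_k\ell_k$. Then $0<s_1<s_2<\cdots$ and $\ell_k(0)\le h(T)-Th'(T)\le-2$. Moreover $\ell=\ell_k\ge h$ on $[t_k,t_{k+1}]$, and
$$t_{k+1}-t_k\asymp t_k^{1-\kappa},\qquad s_k,\,s_{k+1}=pt_k^{p-1}+O(t_k^{p-1-\kappa}),\qquad\ell(t)\le t^p+C(1+t)^{p-2\kappa}\quad(t\ge0).\tag{5.1}$$

Take radii with $0<r_{j+1}\le r_j/16$, and put
$$A_j=\{r_{j+1}\le\varrho\le r_j\},\qquad A_j'=\{r_{j+1}/2\le\varrho\le2r_j\}.$$
Let $\theta$ be smooth, odd and bounded, with $0\le\theta'\le1$ and $\theta(t)=t$ for $|t|\le4$. Let $\chi$ be smooth and nonincreasing, with $\chi=1$ on $[0,\frac14]$ and $\chi=0$ on $[\frac12,\infty)$. For $l=1,2$ set
$$\phi_j^l(x)=r_{j+1}\,\theta(x_l/r_{j+1})\,\chi(\varrho/r_j).$$
This function equals $x_l$ for $\varrho\le4r_{j+1}$ and vanishes for $\varrho\ge r_j/2$. Define
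$$w=t_1x_1+\sum_k(t_{k+1}-t_k)\phi^1_{2k-1},\qquad S=s_1e_1+\sum_k(s_{k+1}-s_k)\big(\partial_2\phi^2_{2k}\,e_1-\partial_1\phi^2_{2k}\,e_2\big).$$
The series converge in $W^{1,q}_{loc}$ and $L^q_{loc}$ respectively, for all $q<\infty$, and $\operatorname{div}S=0$.

On $A_j'$ the functions $\phi_i^l$ are linear for $i<j$ and zero for $i>j$. So $\nabla w$ and $S$ move in turns:
$$\begin{aligned}&\text{on }A'_{2k-1}:&&S=s_ke_1,&&\nabla w=te_1+\mathcal E,\quad t\in[t_k,t_{k+1}];\\&\text{on }A'_{2k}:&&\nabla w=t_{k+1}e_1,&&S=se_1+\mathcal E,\quad s\in[s_k,s_{k+1}].\end{aligned}\tag{5.2}$$
The error $\mathcal E$ comes from differentiating $\chi$. On $A_j'$ it vanishes for $\varrho\le r_j/4$, and its first component is nonpositive. Its size is at most $Cr_{j+1}/r_j$ times the step $t_{k+1}-t_k$ or $s_{k+1}-s_k$.

In particular $\partial_1w\asymp|\nabla w|\asymp j^{1/\kappa}$ on $A_j$ for large $j$. We take $r_{j+1}=r_j^3$ in (a), so that $j\asymp\log\log\frac1\varrho$ on $A_j$. We take $r_j=16^{-j}$ in (b) and (c), so that $j\asymp\log\frac1\varrho$. This gives the growth statements of Theorem 2, and it remains to find the integrands.

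### 5.2. Proof of (a)

Call a sequence *moderate* if it is bounded by $Cj^N$, with $C,N$ independent of $r_1$. Since $r_j=r_1^{3^{j-1}}$, we can choose $r_1$ so small that $\exp(M_j)\le r_j^{-1/4}$ for each of the finitely many moderate sequences $M_j$ that occur below. With $\delta_j=r_j^{3/2}$ we may then assume that $|\mathcal E|\le\delta_j/2$ on $A_j'$ and that $M_j\delta_j\le r_j/16$.

**Step 1: one convex function for each $A_j$.** Put
$$\Gamma^0_{2k-1}(z)=\ell_k(z_1),\qquad\Gamma^0_{2k}(z)=\max\{\ell_k,\ell_{k+1}\}(z_1)+\delta_{2k}\Big[(t_{k+1}-z_1)_++\sum_{l\ge2}|z_l|\Big],$$
where $z_l$ now denotes a coordinate of $z$. The Lipschitz constants of the $\Gamma_j^0$ are moderate. Choose smooth functions $\psi_j(x)\ge0$ with $|\nabla\psi_j|\le C$ and
$$\psi_j=0\ \text{ on }A_j,\qquad\psi_j=r_{j+1}\ \text{ for }\varrho\le r_{j+1}/2,\qquad\psi_j=\varrho\ \text{ for }\varrho\ge2r_j.$$
We claim that for $x\in A_j$ and $z=\nabla w(x)$,
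$$\Gamma_j^0(z)\ge|z|^p+r_j,\qquad\Gamma_i^0(z)-\psi_i(x)\le\Gamma_j^0(z)-\tfrac14(r_{i+1}+r_{j+1})\quad\text{if }x\notin A_i'.\tag{5.3}$$
Write $z=te_1+\mathcal E$ as in (5.2), with $t=t_{k+1}$ and $\mathcal E=0$ if $j=2k$. Then $\Gamma^0_j(te_1)=\ell(t)\ge t^p+e^{-t}$ and $e^{-t}\ge r_j^{1/4}$. This gives the first inequality.

For the second, it suffices to show that $\psi_i(x)\ge\max\{r_{i+1},r_{j+1}\}$ and $\Gamma_i^0(z)\le\Gamma_j^0(z)+\psi_i(x)/2$.

- If $i<j$, then $\psi_i(x)=r_{i+1}\ge r_j$. The square bracket in $\Gamma_i^0$, if present, vanishes at $te_1$, so $\Gamma_i^0(te_1)\le\ell(t)=\Gamma_j^0(te_1)$. Moving from $te_1$ to $z$ costs a moderate multiple of $\delta_j$, which is less than $r_j/2$.
- If $i>j$, then $\psi_i(x)=\varrho\ge\max\{2r_i,r_{j+1}\}$. Since $z_1\le t$, we have $\Gamma_i^0(z)\le\ell(t)+r_i/2\le\ell(t)+\varrho/4$. Also $\ell(t)\le\Gamma_j^0(z)+\varrho/4$, because $\mathcal E=0$ unless $\varrho\ge r_j/4$.

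This proves (5.3).

**Step 2: smoothing.** Let $Z_j=Cj^{1/\gamma}$, with $C$ so large that $\Gamma_j^0(z)+2+|z|\le|z|^p$ for $|z|\ge Z_j$. Let $\varepsilon_j=r_{j+1}/10$. We construct smooth functions $\Gamma_j(x,z)$ with
$$D_z^2\Gamma_j>0,\quad|D_x\Gamma_j|\le1,\quad|\Gamma_j-\Gamma_j^0|\le\varepsilon_j\frac{1+|z|}{1+Z_j},\quad D_z\Gamma_j(x,\nabla w(x))=S(x)\ \text{ on }A_j'.\tag{5.4}$$
The fields $\nabla w$ and $S$ are constant near each of the two boundary components of $A_j'$. Let $\tilde W$ and $\tilde S$ be their extensions from $A_j'$ by these constants.

For $j=2k-1$ take $\Gamma_j=\ell_k(z_1)+\epsilon(1+|z-\tilde W(x)|^2)^{1/2}$, with $\epsilon$ small.

For $j=2k$, the values of $\tilde S$ lie in a compact subset of the open box $\prod_l(a_l,b_l)$, where
$$(a_1,b_1)=(s_k-\delta_j,\ s_{k+1}+\epsilon'),\qquad(a_l,b_l)=(-\delta_j,\delta_j)\quad(l\ge2).$$
Write $\tilde S_l=\vartheta_la_l+(1-\vartheta_l)b_l$ and $\zeta=z-t_{k+1}e_1$, and take
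$$\Gamma_j=h(t_{k+1})+\epsilon\sum_l\log\big(\vartheta_l(x)e^{a_l\zeta_l/\epsilon}+(1-\vartheta_l(x))e^{b_l\zeta_l/\epsilon}\big).$$
Its Hessian in $z$ is positive definite, and its gradient at $\zeta=0$ is $\tilde S(x)$. For fixed $\epsilon'$, both $D_x\Gamma_j$ and $\Gamma_j-\Gamma_j^0-\epsilon'(\zeta_1)_+$ are $O(\epsilon)$ uniformly. Choosing first $\epsilon'$ and then $\epsilon$ small gives (5.4).

In particular,
$$|\Gamma_j-\Gamma_j^0|\le\varepsilon_j\ \text{ for }|z|\le Z_j,\qquad\Gamma_j\le|z|^p-1\ \text{ for }|z|\ge Z_j.\tag{5.5}$$

**Step 3: the integrand.** We use a regularized maximum. Let $X_j$ be independent random variables with a smooth density supported in $[-1,1]$, and set
$$F(x,z)=\mathbb E\max\Big\{|z|^p,\ \sup_j\big(\Gamma_j(x,z)-\psi_j(x)+\varepsilon_jX_j\big)\Big\},\qquad G=F-|z|^p.$$
For bounded $z$ only finitely many $j$ matter, since $\Gamma_j\to-\infty$ there. So $G$ is locally a mollification of $\max\{0,y_1,\dots,y_N\}$, evaluated at $y_j=\Gamma_j-\psi_j-|z|^p$. It vanishes near $z=0$, because $\ell_k(0)\le-2$. Hence $G\in C^\infty$.

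Let $\pi_0,\pi_1,\dots$ be the probabilities that the respective entries are the largest. By the chain rule, $DF$ is the average of the gradients of the entries with weights $\pi_j$. Since the mollified maximum is convex, $D_z^2F$ dominates the corresponding average of their Hessians. Thus $|D_xG|\le C$, and $D_z^2F>0$ for $z\ne0$.

For $|z|\le Z_j$ we have $\Gamma_j+\varepsilon_j\le\ell(|z|)+r_j\le\ell(|z|)+e^{-|z|}$. With (5.1) and (5.5), this gives
$$0\le G(x,z)\le C(1+|z|)^{p-2\gamma}.$$
By Lemma 3, $G$ is $\beta$-Hölder continuous in $z$, uniformly in $x$.

Finally, let $x\in A_j$ and $z=\nabla w(x)$. By (5.3), $|z|<Z_j$. Since $2\varepsilon_i+2\varepsilon_j<\frac14(r_{i+1}+r_{j+1})$, (5.3) and (5.5) show that $\pi_0=0$, and that $\pi_i=0$ whenever $x\notin A_i'$. By (5.4), all the remaining entries have $z$-gradient $S(x)$. Hence $D_zF(x,\nabla w)=S$, and $w$ is a minimizer in $B_{r_1}(0)$. ∎

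### 5.3. Proof of (b)

Now $r_j=16^{-j}$. For $y\in A'_{2k-1}\cup A'_{2k}$ define the affine function
$$P_y(z)=h(t_{k+1})+S(y)\cdot(z-t_{k+1}e_1).$$
On $A'_{2k}\cap A'_{2k+1}$ both definitions give $\ell_{k+1}(z_1)$, so $P_y$ is well defined. By (5.2),
$$P_y(\nabla w(x))=P_x(\nabla w(x))\qquad\text{if }x,y\text{ lie in the same }A_j'.\tag{5.6}$$

By (5.1), (5.2) and Taylor's formula, there is $C_2>0$ such that $P_x(\nabla w(x))\ge\phi(|\nabla w(x)|)$ for small $\varrho$, where $\phi(t)=t^p-C_2t^{p-2\kappa}$. Choose $T'$ so large that $\phi'\asymp t^{p-1}$ and $\phi''\asymp t^{p-2}$ on $[T',\infty)$. Then $\Phi(z)=\phi(\max\{|z|,T'\})$ is convex, and $|\Phi(z)-|z|^p|\le C(1+|z|)^{p-2\kappa}$.

For large $k$, $y\in A_{2k-1}\cup A_{2k}$ and $|\zeta|\le t_k/2$, Taylor's formula gives
$$(\Phi-P_y)(t_{k+1}e_1+\zeta)\ge-Ct_k^{p-2\kappa}-Ct_k^{p-1-\kappa}|\zeta|+ct_k^{p-2}|\zeta|^2.$$
The convex function on the left is negative at $\zeta=0$ and positive on the sphere $|\zeta|=C_3t_k^{1-\kappa}$, for a suitable $C_3$. So it is positive outside that sphere. Therefore, if $\Omega$ is a small ball centred at $0$ and $x,y\in\Omega^*=\Omega\setminus\{\varrho=0\}$,
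$$P_y(z)\le\Phi(z)+C(1+|z|)^{p-2\kappa},\qquad\Phi(\nabla w(x))\le P_x(\nabla w(x)).\tag{5.7}$$
Take $F(x,z)=\max\{\Phi(z),P_x(z)\}$. Then $S(x)\in\partial_zF(x,\nabla w(x))$, and Lemma 3 applies to $G=F-|z|^p$. ∎

### 5.4. Proof of (c)

We keep the notation of 5.3. If $P_y(z)>\Phi(z)$, then $z$ lies inside the sphere above, so $|z|^\kappa=T^\kappa k+O(1)$. On the other hand, $|\nabla w(x)|^\kappa=T^\kappa k'+O(1)$ for $x\in A_{2k'-1}\cup A_{2k'}$. Put $\tau=\log(\varrho(x)/\varrho(y))$. Using (5.6), (5.7) and $\kappa\ge p/2$, we find $C_4$ such that, for $x,y\in\Omega^*$,
$$P_y(\nabla w(x))-P_x(\nabla w(x))\le\begin{cases}C&\text{if }\log2\le|\tau|\le C_4,\\0&\text{otherwise.}\end{cases}\tag{5.8}$$
We compensate this defect with ten more components, whose gradient records $\log\varrho$ modulo a period.

**Lemma 4.** *Let $0<\lambda\le\frac13$. There are a Lipschitz map $v:\mathbb R^n\to\mathbb R^{10}$ and a quadratic form $Q$ such that $\operatorname{div}DQ(\nabla v)=0$ and*
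$$Q(\nabla v(x)-\nabla v(y))\ge2(1-\cos\lambda\tau)^2\qquad\text{whenever }\varrho(x),\varrho(y)>0.$$

*Proof.* Let $\zeta=x_1+\mathrm ix_2$ and $t=\log\varrho$. Let $v$ consist of the five maps into $\mathbb C=\mathbb R^2$
$$v_0=\zeta^2/|\zeta|,\quad v_1=\zeta\cos\lambda t,\quad v_2=\zeta\sin\lambda t,\quad v_3=\zeta\cos2\lambda t,\quad v_4=\zeta\sin2\lambda t.$$
Set
$$Q(\eta)=\det\eta_0+4\det\eta_1+4\det\eta_2-\det\eta_3-\det\eta_4,$$
where the determinants use the first two columns. Then $DQ(\nabla v)$ is made of cofactor matrices, so it is divergence free.

Let $\vartheta$ be the angle between $(x_1,x_2)$ and $(y_1,y_2)$. A map $\zeta f(t)$ has planar gradient $fI+f'\,\nu\otimes\nu$, with $\nu=\zeta/|\zeta|$. The difference of its gradients at $x$ and $y$ therefore has determinant
$$(f_x-f_y)^2+(f_x-f_y)(f'_x-f'_y)-f'_xf'_y\sin^2\vartheta,$$
where subscripts denote values at $x$ and $y$. Summing over $f=\cos\lambda t$ and $f=\sin\lambda t$ gives $2(1-\cos\lambda\tau)-\lambda^2\cos\lambda\tau\sin^2\vartheta$. With $c=\cos\lambda\tau$, the maps $v_1,\dots,v_4$ thus contribute
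$$4(1-c)^2-4\lambda^2(1-c)(1+2c)\sin^2\vartheta\ \ge\ 2(1-c)^2-18\lambda^4\sin^4\vartheta.$$
Next, $\partial_\zeta v_0=\frac32\nu$ and $\partial_{\bar\zeta}v_0=-\frac12\nu^3$. So $v_0$ contributes
$$9\sin^2\tfrac\vartheta2-\sin^2\tfrac{3\vartheta}2=24\sin^4\tfrac\vartheta2-16\sin^6\tfrac\vartheta2\ \ge\ \tfrac12\sin^4\vartheta.$$
Since $18\lambda^4\le\frac12$, the lemma follows. ∎

Fix $\lambda\le\min\{\frac13,\pi/C_4\}$. For $y\in\Omega^*$ consider the affine function
$$L_y(\eta)=K\big[Q(\eta)-Q(\eta-\nabla v(y))\big]+K',$$
whose coefficients are bounded uniformly in $y$. It satisfies
$$L_x(\nabla v(x))-L_y(\nabla v(x))=KQ(\nabla v(x)-\nabla v(y))\ge0.$$
By Lemma 4 we can choose $K$ so large that this quantity dominates the right side of (5.8). We then choose $K'$ so that $L_x(\nabla v(x))\ge\sum_{i=1}^{10}|\nabla v^i(x)|^p$ for all $x\in\Omega^*$. Define
$$\Psi(\eta)=\max\Big\{\sum_{i=1}^{10}|\eta^i|^p,\ \sup_{y\in\Omega^*}L_y(\eta)\Big\},\qquad F(z,\eta)=\max\Big\{\Phi(z)+\Psi(\eta),\ \sup_{y\in\Omega^*}\big[P_y(z)+L_y(\eta)\big]\Big\}.$$

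The integrand $F$ is convex and independent of $x$. We have $\Psi(\nabla v(x))=L_x(\nabla v(x))$. So, by (5.7) and the choice of $K$, the affine function $P_x+L_x$ touches $F$ from below at $(\nabla w(x),\nabla v(x))$. Its gradient $(S,K\,DQ(\nabla v))$ is divergence free. Hence $u=(w,v)$ is a minimizer.

It remains to check that $G=F-|z|^p-\sum_i|\eta^i|^p$ is bounded and satisfies H.1. By (5.7),
$$0\le F-\Phi-\Psi\le C(1+|z|)^{p-2\kappa}\le C.$$
Since $\kappa\ge\gamma$, Lemma 3 applied to $F(\cdot,\eta)-\Psi(\eta)$ shows that $G$ is $\beta$-Hölder continuous in $z$, uniformly in $\eta$. Since $P_y\le\Phi+C$ and the $L_y$ grow at most linearly, $F=\Phi(z)+\sum_i|\eta^i|^p$ for $\eta$ outside a fixed ball. Inside that ball $F$ is Lipschitz in $\eta$, uniformly in $z$. Thus $G$ is bounded and Lipschitz in $\eta$, hence $\beta$-Hölder continuous in $\eta$ as well. ∎
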